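# A short proof of the Pontryagin Minimum Principle for a strongly nonlinear two point boundary value problem

Claude

*Autonomous unpublished manuscript*

Goebel and Raitums established the Pontryagin Minimum Principle for a strongly nonlinear Dirichlet problem on an interval. Their setting has a leading term free of the control, growth and smoothness conditions on the data, unique and uniformly bounded states, and a coercive linearization. We obtain their theorem from an energy estimate, the mean value theorem and dominated convergence. The proof uses neither a Green function nor Lebesgue points. It also dispenses with their Lipschitz conditions on the derivatives, and it needs coercivity only on $H_0^1(0,1)$.

AMS Subject Classification: 49K15, 34H05, 34B15.

Key words: Pontryagin Minimum Principle, two point boundary value problem, energy estimate, needle-like variation.

## 1. Introduction

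This note concerns the following control problem, studied by Goebel and Raitums [3]. Minimize

$$J(u,y)=\int_0^1 g(x,u(x),y(x),y'(x))\,dx \tag{1}$$

over the pairs $\{u,y\}$ for which

$$u\in U_{ad}=\{u\in L^\infty(0,1;\mathbb R^m): u(x)\in Q\ \text{a.e.}\}, \tag{2}$$

$$-\frac{d}{dx}a(x,y,y')+b(x,u,y,y')=0\ \text{ in }(0,1),\qquad y(0)=y(1)=0. \tag{3}$$

The nonempty set $Q\subset\mathbb R^m$ is arbitrary. The real functions $a(x,s,t)$, $b(x,r,s,t)$ and $g(x,r,s,t)$, where $x\in(0,1)$, $r\in Q$ and $s,t\in\mathbb R$, are subject to the assumptions A1–A5 of section 2.

The proof of the Minimum Principle in [3] changes the optimal control on an interval of length $\varepsilon$. The increment $\rho$ of the state is identified with the solution of a linear problem with averaged coefficients. The key estimate $\|\rho'\|_\infty=O(\varepsilon)$ then comes from uniform bounds for a generalized Green function, whose construction is left to a separate paper. The later treatment of integral constraints [4] also rests on a Green formula.

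For elliptic equations, related principles are due to Raitums [8] (in integrated form), Bonnans and Casas [1] (semilinear equations), and Casas and Yong [2] (quasilinear equations with state constraints, by Ekeland's principle and elliptic gradient estimates). One could also turn (3) into a first order system for $y$ and $a(x,y,y')$ and appeal to a maximum principle with endpoint constraints. That would transfer the work to a deeper theorem and leave normality to be checked.

Our aim is a direct proof, based on one observation. In the remainder term of [3], the factors containing $b_t$ and $g_t$ that multiply $\rho'$ are shown to be small in $L^1$, and this is why an $L^\infty$ estimate of $\rho'$ is required. But these factors have a square integrable majorant, so they are small in $L^2$ as well. The ordinary energy estimate of $\|\rho'\|_2$ is therefore enough. The Green function, the auxiliary linear problem and the averaged coefficients all drop out, and so do the Lipschitz assumptions of [3]. Varying the control on disjoint subsets of the set where the principle is supposed to fail also removes the need for Lebesgue points.

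The individual tools are known. Lemma 1 and the idea of its proof come from [3]. The inequality behind Lemma 2 also appears there, but is set aside as insufficient. Expanding the cost with a fixed adjoint state, without differentiating the state, is the classical increment method of Rozonoer [9]; for later forms see Ito, Kunisch and Peichl [6] and Ito and Kunisch [5]. A related passage from a first order expansion to a pointwise principle, by way of Lebesgue points, is [7, Theorem 2.2]. No result of these papers is assumed below. Apart from elementary real analysis we use only the Lax–Milgram theorem.

Section 2 fixes the hypotheses, section 3 proves two estimates for the varied states, and section 4 contains the theorem and its proof.

## 2. Notations and assumptions

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(0,1)$. The space $H_0^1=H_0^1(0,1)$ carries the norm $\|y\|_0=\|y'\|_2$, so that

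$$\|y\|_\infty\le\|y\|_0 . \tag{4}$$

Let $D=\{y\in H_0^1: y'\in L^\infty\}$. Subscripts $s$ and $t$ denote partial derivatives. A Carathéodory function is measurable in $x$ and, for a.e. $x$, continuous in $(s,t)$.

**A1:** $a,a_s,a_t$ are Carathéodory functions. So are $b,b_s,b_t,g,g_s,g_t$ after the substitution $r=u(x)$, for every $u\in U_{ad}$.

Next we require a constant $\alpha>0$ and, for each $\lambda>0$, a constant $\mu_\lambda$ and functions $h_\lambda\in L^1$, $k_\lambda\in L^2$, such that the following hold for a.e. $x$ and all $r\in Q$, $s,t\in\mathbb R$.

**A2:**

- (i) $|a|\le\mu_\lambda(1+|t|)$ if $|s|\le\lambda$.
- (ii) $a_t\ge\alpha$. Moreover, $|a_s|,\,a_t\le\mu_\lambda$ if $|s|+|t|\le\lambda$.

**A3:**

- (i) $|b|,|g|\le h_\lambda(x)+\mu_\lambda t^2$ if $|r|+|s|\le\lambda$.
- (ii) $|b_s|,|g_s|\le h_\lambda(x)$ and $|b_t|,|g_t|\le k_\lambda(x)$ if $|r|+|s|+|t|\le\lambda$.

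Thus $J(u,y)$ and

$$F(u,y;z)=\int_0^1\big[a(x,y,y')z'+b(x,u,y,y')z\big]\,dx$$

are finite for $u\in U_{ad}$ and $y,z\in H_0^1$. A solution of (3) is a function $y\in H_0^1$ with

$$F(u,y;z)=0\qquad\forall z\in H_0^1. \tag{5}$$

For $u\in U_{ad}$, $y\in D$ and $\rho,z\in H_0^1$ put

$$J'(u,y;\rho)=\int_0^1(g_s\rho+g_t\rho')\,dx,$$

$$F'(u,y;\rho,z)=\int_0^1\big[(a_s\rho+a_t\rho')z'+(b_s\rho+b_t\rho')z\big]\,dx,$$

with the coefficients evaluated along $u,y,y'$. By A2(ii), A3(ii) and (4), these are a bounded linear form and a bounded bilinear form on $H_0^1$. If also $\rho\in D$, the same bounds justify differentiation under the integral sign:

$$\begin{aligned}
\frac{d}{d\theta}J(u,y+\theta\rho)&=J'(u,y+\theta\rho;\rho),\\
\frac{d}{d\theta}F(u,y+\theta\rho;z)&=F'(u,y+\theta\rho;\rho,z).
\end{aligned} \tag{6}$$

The last two assumptions concern the state equation.

**A4:** Every $u\in U_{ad}$ determines exactly one solution $y(u)$ of (3), and $\|y(u)\|_0\le C_0$ with $C_0$ independent of $u$.

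**A5:** For each $\lambda>0$ there is $\nu_\lambda>0$ such that

$$F'(u,y;z,z)\ge\nu_\lambda\|z\|_0^2\qquad\forall z\in H_0^1$$

whenever $u\in U_{ad}$, $y\in D$ and $\|u\|_\infty+\|y'\|_\infty<\lambda$.

Each of A1–A5 follows from the assumption with the same number in [3], on replacing several constants or majorants by their maximum. We have omitted the Lipschitz conditions A2(iii) and A3(iii) of [3]. Also, A5 is imposed there on all $z\in H^1(0,1)$ that vanish at one or both endpoints.

From now on $\{u_0,y_0\}$, with $y_0=y(u_0)$, is an optimal pair. A superscript $0$ means evaluation along this pair, as in $b^0(x)=b(x,u_0(x),y_0(x),y_0'(x))$.

## 3. Preliminaries

Fix $v\in U_{ad}$ and let

$$\Delta b=b(\cdot,v,y_0,y_0')-b^0\in L^1 .$$

For a measurable set $E\subset(0,1)$ define

$$u_E=\begin{cases}v&\text{on }E,\\ u_0&\text{elsewhere,}\end{cases}\qquad y_E=y(u_E),\qquad \rho_E=y_E-y_0 .$$

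Here $u_E\in U_{ad}$, so $y_E$ exists by A4. The first lemma shows that one value of $\lambda$ serves for all these variations.

**LEMMA 1.** *There is $\lambda>0$ such that, for all $E$ and all $\theta\in[0,1]$,*

$$\|u_E\|_\infty+\|y_0+\theta\rho_E\|_\infty+\|y_0'+\theta\rho_E'\|_\infty<\lambda .$$

*In particular, $y_0,\rho_E\in D$.*

PROOF: Let $\kappa=\|u_0\|_\infty+\|v\|_\infty+C_0$. By A4 and (4), $\|u_E\|_\infty+\|y_E\|_\infty\le\kappa$. Equation (5) says that $p=a(\cdot,y_E,y_E')$ has the weak derivative $b(\cdot,u_E,y_E,y_E')\in L^1$. Hence A2(i) and A3(i) give

$$\|p\|_\infty\le\|p\|_1+\|p'\|_1\le\mu_\kappa(1+C_0)+\|h_\kappa\|_1+\mu_\kappa C_0^2 .$$

Since $a_t\ge\alpha$, we have almost everywhere

$$\alpha|y_E'|\le|a(x,y_E,y_E')-a(x,y_E,0)|\le\|p\|_\infty+\mu_\kappa .$$

So $u_E$, $y_E$ and $y_E'$ are bounded independently of $E$. The case $E=\emptyset$ covers $y_0$, and $y_0+\theta\rho_E$ is a convex combination of $y_0$ and $y_E$. ■

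We keep this $\lambda$ and write $\nu=\nu_\lambda$.

**LEMMA 2.** *For every $E$,*

$$\nu\|\rho_E\|_0\le\int_E|\Delta b|\,dx .$$

PROOF: Let $\varphi(\theta)=F(u_E,y_0+\theta\rho_E;\rho_E)$. The state equations for $y_E$ and $y_0$ give, respectively,

$$\varphi(1)=0,\qquad \varphi(0)=\int_E\Delta b\,\rho_E\,dx .$$

By (6), Lemma 1 and A5, $\varphi'\ge\nu\|\rho_E\|_0^2$ on $[0,1]$. Together with (4) this yields

$$\nu\|\rho_E\|_0^2\le\varphi(1)-\varphi(0)\le\|\rho_E\|_0\int_E|\Delta b|\,dx .\qquad ■$$

## 4. Pontryagin Minimum Principle

As in [3], the adjoint state $z_0\in H_0^1$ is the weak solution of

$$-\frac{d}{dx}(a_t^0z'+b_t^0z)+a_s^0z'+b_s^0z=\frac{d}{dx}g_t^0-g_s^0,\qquad z(0)=z(1)=0 .$$

In our notation this means

$$J'(u_0,y_0;\rho)+F'(u_0,y_0;\rho,z_0)=0\qquad\forall\rho\in H_0^1. \tag{7}$$

Since $y_0\in D$, both forms are bounded, and the bilinear one is coercive by A5. By the Lax–Milgram theorem, $z_0$ exists and is unique.

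**THEOREM.** *Let A1–A5 hold, let $\{u_0,y_0\}$ be optimal for (1)–(3), and let $z_0$ solve (7). Then for every $v\in U_{ad}$*

$$\begin{aligned}
&g(x,v(x),y_0(x),y_0'(x))+b(x,v(x),y_0(x),y_0'(x))\,z_0(x)\\
&\qquad\ge g^0(x)+b^0(x)z_0(x)\qquad\text{for a.e. }x\in(0,1).
\end{aligned} \tag{8}$$

*In particular, for every $r\in Q$ this holds with $v(x)\equiv r$, which is the theorem of [3].*

PROOF: Introduce

$$H(x,r,s,t)=g(x,r,s,t)+b(x,r,s,t)z_0(x)+a(x,s,t)z_0'(x),$$

$$L(u,y)=\int_0^1H(x,u,y,y')\,dx=J(u,y)+F(u,y;z_0).$$

By (5), $L(u,y(u))=J(u,y(u))$ for all $u\in U_{ad}$. Equation (7) reads

$$\int_0^1(H_s^0\rho+H_t^0\rho')\,dx=0\qquad\forall\rho\in H_0^1. \tag{9}$$

Put $\Delta H=H(\cdot,v,y_0,y_0')-H^0\in L^1$. As $a$ does not contain the control, (8) states that $\Delta H\ge0$ a.e.

Suppose this is false. Then for some $\eta>0$ the set

$$M=\{x:\Delta H(x)<-\eta|\Delta b(x)|\}$$

has positive measure. Choose pairwise disjoint sets $E_1,E_2,\ldots\subset M$ of positive measure, and write

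$$u_n=u_{E_n},\qquad y_n=y_{E_n},\qquad\rho_n=\rho_{E_n},\qquad d_n=\int_{E_n}|\Delta b|\,dx .$$

By optimality, (6) and the mean value theorem, there is $\theta_n\in(0,1)$ with

$$\begin{aligned}
0&\le\big[L(u_n,y_0)-L(u_0,y_0)\big]+\big[L(u_n,y_n)-L(u_n,y_0)\big]\\
&=\int_{E_n}\Delta H\,dx+\int_0^1(H_s^n\rho_n+H_t^n\rho_n')\,dx ,
\end{aligned}$$

where the superscript $n$ means evaluation at $(x,\,u_n,\,y_0+\theta_n\rho_n,\,y_0'+\theta_n\rho_n')$.

The first integral is strictly less than $-\eta d_n$. From the second we subtract (9) with $\rho=\rho_n$. By (4) and the Cauchy–Schwarz inequality, it is then at most $\gamma_n\|\rho_n\|_0$, where

$$\gamma_n=\|H_s^n-H_s^0\|_1+\|H_t^n-H_t^0\|_2 .$$

Lemma 2 now gives $0<(\gamma_n/\nu-\eta)\,d_n$, and hence

$$\gamma_n>\eta\nu\qquad\text{for all }n. \tag{10}$$

It remains to show that $\gamma_n\to0$. Since the $E_n$ are disjoint, (4) and Lemma 2 imply

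$$\int_0^1\sum_n\big(|\rho_n|+|\rho_n'|\big)\,dx\le\frac2\nu\sum_n d_n\le\frac2\nu\|\Delta b\|_1<\infty .$$

Thus $\rho_n\to0$ and $\rho_n'\to0$ a.e. Disjointness also shows that, at each $x$, we have $u_n(x)=u_0(x)$ for all but at most one $n$. By A1, therefore, $H_s^n\to H_s^0$ and $H_t^n\to H_t^0$ a.e. Lemma 1, A2(ii) and A3(ii) supply the majorants

$$\begin{aligned}
|H_s^n|&\le(1+\|z_0\|_\infty)h_\lambda+\mu_\lambda|z_0'|\in L^1,\\
|H_t^n|&\le(1+\|z_0\|_\infty)k_\lambda+\mu_\lambda|z_0'|\in L^2 .
\end{aligned}$$

Dominated convergence gives $\gamma_n\to0$, contradicting (10). ■

We close with a remark on the exceptional null set in (8) for $v\equiv r$. It may depend on $r$, exactly as in [3] (see the definition of the set $\omega$ in section 2 there). If $b$ and $g$ are continuous in $r$, one null set serves for all $r\in Q$: apply the theorem to a countable dense subset of $Q$.

Without some additional hypothesis, a common null set need not exist. Let $Q\subset(0,1)$ be a Vitali set, so that $Q$ is not null but all its measurable subsets are. Take $a=t$ and $b=0$, and let $g=-1$ if $r=x$ and $g=0$ otherwise. For $u\in U_{ad}$, the measurable set $\{x:u(x)=x\}$ lies in $Q$ up to a null set, so it is null. Hence all assumptions of [3] hold, $J\equiv0$, and any constant control $r_0\in Q$ is optimal. Yet at every $x\in Q\setminus\{r_0\}$ the minimum condition fails for $r=x$.
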